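# Finding a Common Minimizer of Convex Problems at the Stand-Alone Oracle Cost of Each Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $m$ convex minimization problems in a Hilbert space that have a common solution. In two settings, we show that solving them together costs each problem, in worst-case oracle calls, only a constant multiple of what it costs alone. The constant depends neither on $m$ nor on the other problems. The first setting is that of composite problems with Lipschitz gradients and separate proximity operators. With $2N_i$ gradients of problem $i$, our method finds a point with gap $O(1/N_i^2)$ for that problem, within $O(1/N_i)$ of one shared point. The budgets $N_i\ge4$ are arbitrary, and no Lipschitz constant, optimal value or distance bound is required. In the second setting, each problem has its own order of derivatives and its own Hölder exponent. Given the smoothness constants and a distance bound, and not counting the solution of explicit auxiliary convex problems, all the optimal deterministic complexities are attained at once, without logarithmic factors.

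**Keywords:** Hilbert space; common minimizer; forward-backward algorithm; acceleration; tensor methods; oracle complexity

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $z^0\in\mathcal H$ is a starting point, and $\mathbb P_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$.

Many models in imaging minimize $F=f+g$, where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. Forward-backward splitting [1] iterates the operator $\operatorname{prox}_{\sigma g}(\mathcal I-\sigma\nabla f)$. Its inertial variant FISTA [2] has gap $O(LR^2/N^2)$ after $N$ steps, where $R$ is the distance from $z^0$ to the solutions.

Hanjing, Pholasa and Suantai [3] studied the case $m=2$ of the problem

$$\text{find a point of }\ \Theta:=\bigcap_{i=1}^m\operatorname{Argmin}F_i,\qquad F_i=f_i+g_i. \tag{1}$$

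With $\mathcal U_k$ and $\mathcal T_k$ the forward-backward operators of the two problems, their method is

$$w^k=z^k+\alpha_k(z^k-z^{k-1}),\qquad z^{k+1}=(1-\gamma_k)\mathcal U_kw^k+\gamma_k\mathcal T_k\big((1-\beta_k)w^k+\beta_k\mathcal U_kw^k\big).$$

They proved weak convergence, without a rate, for summable $\alpha_k$. They also asked whether the step sizes can be chosen without the Lipschitz constants.

In their inpainting example, one operator needs a singular value decomposition, while the other only truncates entries. Both are nevertheless used equally often. This suggests a basic question about (1): *must a problem be queried more often because it is solved together with other problems?*

Earlier methods are of two kinds. Those of the first kind query all functions in every iteration, so each function is queried as often as the hardest one requires. For smooth objectives with a common minimizer and known optimal values, Kretzu, Ullrich and Efroni [4] bound the largest gap by $O(1/N)$, independently of $m$. The level methods of Lan [5] and of Deng, Lan and Lin [6] attain accelerated rates without smoothness constants.

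Those of the second kind are sliding methods. They separate the oracle costs of a sum, and can be applied to $\sum_iF_i/\varepsilon_i$, where $\varepsilon_i$ is the tolerance of problem $i$. Two terms are treated in [7,8] and, without parameters, in [9]. For $m$ smooth terms, the bound of Kovalev and Borodich [10] carries a factor $6^m$. Kamzolov, Gasnikov and Dvurechensky [11] treat two terms with oracles of different orders, up to logarithmic factors.

We show that the answer to the question is no, up to a constant factor, in two settings.

- **Forward-backward oracles (Theorem 1).** Suppose that $\Theta\ne\emptyset$ and that each $\nabla f_i$ is Lipschitz. Every problem then attains the order of FISTA in its own budget $N_i$, at a point within $O(1/N_i)$ of a shared point. Each $g_i$ is accessed only through its values and its proximity operator. No Lipschitz constant is needed, and the outputs converge strongly as the budgets grow. This answers the question of [3] for problem (1), by a different algorithm from theirs.
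- **Oracles of arbitrary orders (Theorem 2).** Suppose that $f_i$ has Hölder smoothness of order $q_i\ge1$ with constant $M_i$, and that a common minimizer lies within distance $R$ of $z^0$. One point that is $\varepsilon_i$-optimal for every $i$ can be found with
$$C(q_i)\Big(1+\big(M_iR^{q_i}/\varepsilon_i\big)^{2/(3q_i-2)}\Big)$$
calls to oracle $i$. Here $q_i$, $M_i$ and $R$ are known, the $g_i$ are explicit and continuous, and auxiliary convex problems are solved exactly and not counted. For deterministic methods in infinite dimension, this order is necessary even if problem $i$ is the only problem.

For a single function and higher-order oracles, this complexity was first attained without a logarithm in [12,13].

We use several known ideas. Projections of a fixed anchor onto half-spaces go back to Haugazeau [14], and were combined with Nesterov's averaging in [5]. The correction of a model step by an exact gradient is used by Monteiro and Svaiter [15], and the shortening of a momentum step by convexity appears in [13]. The lower bounds are classical constructions. What is new is a single averaged trajectory that serves all the problems, each on its own time scale, with no loss that accumulates over the problems or the scales.

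## 2. Preliminaries

We use standard convex analysis from [16], including the sum and maximum rules for subdifferentials of continuous convex functions. For $g$ proper, convex and lower semicontinuous, the Moreau envelope $x\mapsto\min_u\{g(u)+\|u-x\|^2/(2\sigma)\}$ is convex. Its gradient $(x-\operatorname{prox}_{\sigma g}x)/\sigma$ is $1/\sigma$-Lipschitz. Expanding a square gives

$$\langle z-v,z^0-v\rangle\le0\ \Longrightarrow\ \|z-v\|^2\le\|z-z^0\|^2-\|v-z^0\|^2. \tag{2}$$

If $\varphi\ge0$ has an $L$-Lipschitz gradient, then $\|\nabla\varphi\|^2\le2L\varphi$, and therefore

$$\varphi(u)\le2\varphi(x)+L\|u-x\|^2. \tag{3}$$

For $F=f+g$ as in the Introduction, FISTA with backtracking [2] can be written as follows. Let $x^0=v^0=z^0$, $t_k=(k+1)/2$ and $\sigma_0>0$. For $k\ge1$, set

$$
\begin{aligned}
y^k&=(1-1/t_k)x^{k-1}+v^{k-1}/t_k,\\
x^k&=\operatorname{prox}_{\sigma_kg}(y^k-\sigma_k\nabla f(y^k)),\\
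v^k&=v^{k-1}+t_k(x^k-y^k).
\end{aligned}\tag{4}
$$

Here $\sigma_k$ is the first of $\sigma_{k-1},\sigma_{k-1}/2,\dots$ for which

$$f(x^k)\le f(y^k)+\langle\nabla f(y^k),x^k-y^k\rangle+\|x^k-y^k\|^2/(2\sigma_k).$$

We need the usual estimate for this method in a form that keeps the minorants of $f$ and $g$ apart.

**Lemma 1.** *Let $\bar L=\max\{L,1/\sigma_0\}$. Then $N$ steps of (4) use $N$ gradients and at most $N+\lceil\log_2(\sigma_0\bar L)\rceil$ proximal evaluations, and $\sigma:=\sigma_N\ge1/(2\bar L)$. They provide continuous affine functions $\alpha\le f$ and $\beta\le g$ such that $c:=\min_{1\le k\le N}F(x^k)$ satisfies*

$$c\le\alpha(z)+\beta(z)+\frac{2\|z-z^0\|^2}{\sigma N^2}\qquad\text{for all }z\in\mathcal H. \tag{5}$$

**Proof.** Every trial step at most $1/\bar L$ is accepted. This gives the counts and the bound on $\sigma$. Put

$$\alpha_k(z)=f(y^k)+\langle\nabla f(y^k),z-y^k\rangle,\qquad \beta_k(z)=g(x^k)+\Big\langle\frac{y^k-x^k}{\sigma_k}-\nabla f(y^k),\,z-x^k\Big\rangle .$$

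These are minorants of $f$ and $g$. Let $\ell_k=\alpha_k+\beta_k-c$, $r_k=F(x^k)-c\ge0$ and $a_k=\sigma_kt_k$. The acceptance test and the identity $x^k=(1-1/t_k)x^{k-1}+v^k/t_k$ give

$$\sigma_kt_k^2r_k\le\sigma_k(t_k^2-t_k)\ell_k(x^{k-1})+a_k\ell_k(v^k)+\tfrac12\|v^k-v^{k-1}\|^2 .$$

The first term on the right vanishes for $k=1$, and is at most $\sigma_{k-1}t_{k-1}^2r_{k-1}$ for $k\ge2$. Since $a_k\nabla\ell_k=v^{k-1}-v^k$, the other two terms add up to

$$a_k\ell_k(z)+\tfrac12\|v^{k-1}-z\|^2-\tfrac12\|v^k-z\|^2.$$

Summing yields $0\le\sum_ka_k\ell_k(z)+\frac12\|z^0-z\|^2$. Let $\alpha$ and $\beta$ be the averages of $\alpha_k$ and $\beta_k$ with weights $a_k$. Then (5) follows from $\sum_ka_k\ge\sigma N^2/4$. □

For $q>1$, write $q=p+\nu$ with $p\in\mathbb N$ and $\nu\in(0,1]$. For $M>0$, let $\mathcal F(q,M)$ be the class of convex, $p$ times differentiable functions on $\mathcal H$ with

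$$\|D^pf(x)-D^pf(y)\|\le M\|x-y\|^\nu .$$

An *oracle call* at $x$ returns $f(x),Df(x),\dots,D^pf(x)$. The class $\mathcal F(1,M)$ consists of the continuous convex functions whose subgradients, over all points, form a set of diameter at most $M$. Its oracle returns a value and a subgradient. In all cases, $f'(x)$ denotes the returned gradient or subgradient, and we read $0^0$ as $1$.

**Lemma 2** (cf. [17,18])**.** *For $f\in\mathcal F(q,M)$, one call at $y$ determines a convex differentiable function $\phi_y$ such that, for all $x$,*

$$|f(x)-\phi_y(x)|\le2M\|x-y\|^q,\qquad\|f'(x)-\nabla\phi_y(x)\|\le2M\|x-y\|^{q-1}.$$

**Proof.** For $q\le2$, take the linearization at $y$. For $q>2$, let $T$ be the Taylor polynomial of degree $p$ at $y$, and put $\phi_y=T+\frac Mq\|\cdot-y\|^q$. Integration along a segment gives $\|D^kf(x)-D^kT(x)\|\le M\|x-y\|^{q-k}$ for $k=0,1,2$. The two estimates follow. The Hessian of the added term is at least $M\|x-y\|^{q-2}\mathcal I$, so $\phi_y$ is convex. □

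The next lemma collects known lower-bound constructions: see [17–21] for (i) and [22] for (ii). We include proofs in order to have them in exactly our setting.

**Lemma 3.** *Let $\dim\mathcal H=\infty$ and $R>0$, and consider a deterministic method with output $x$.*

*(i) If it makes at most $N$ oracle calls, then some $f\in\mathcal F(q,M)$ with a minimizer within $R$ of $z^0$ satisfies*
$$f(x)-\min f\ge c_qMR^q(N+1)^{1-3q/2},$$
*where $c_q>0$ depends only on $q$.*

*(ii) If it projects at most $N$ times onto $\mathcal C_1$ and finitely often onto $\mathcal C_2$, then some closed affine sets with $\operatorname{dist}(z^0,\mathcal C_1\cap\mathcal C_2)\le R$ satisfy*
$$\operatorname{dist}(x,\mathcal C_1)+\operatorname{dist}(x,\mathcal C_2)\ge\frac{R}{\sqrt2\,(2N+1)}.$$

**Proof.** Take $z^0=0$. Write $x_k=\langle x,e_k\rangle$, for orthonormal vectors $e_1,\dots,e_n$ to be chosen.

(i) Let $n=N+1$. Both functions below have this property: if $x_k=\dots=x_n=0$, the answer at $x$ is determined by $x$ and $e_1,\dots,e_k$. We may therefore choose $e_k$ after the $k$-th query, orthogonal to the first $k$ queries. Treating the output as query $n$, we obtain $x_n=0$ there.

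For $q\ge2$, put $x_0:=a=R/\sqrt n$ and $f(x)=cM\sum_{k=1}^n|x_{k-1}-x_k|^q$. The derivatives of $|s|^q$ up to order $p$ vanish at $0$, which gives the property. The $p$-th derivative is $\nu$-Hölder, the difference operator has norm at most $2$, and either $p\ge2$ or $f$ is quadratic. Hence $f\in\mathcal F(q,M)$ for some $c>0$ depending only on $q$. The minimum $0$ is attained at $a\sum_ke_k$. If $x_n=0$, Jensen's inequality gives $f(x)\ge cMn(a/n)^q$.

For $1\le q<2$, put $a=R/(2\sqrt n)$, $\tau=a/(4n)$ and

$$\chi(x)=\max\Big\{0,\ \max_k\big(a(2-k/n)-x_k\big)\Big\}.$$

Let $\chi_\tau$ be its Moreau envelope with parameter $\tau$, and let $f=\frac M2\tau^{q-1}\chi_\tau$. The gradient of $\chi_\tau$ is bounded by $1$ and is $1/\tau$-Lipschitz, so $f\in\mathcal F(q,M)$. If $x_k=\dots=x_n=0$, the pieces with index above $k$ are inactive within distance $2\tau$ of $x$, while the proximal point lies within distance $\tau$. This gives the property. The minimum $0$ is attained at $2a\sum_ke_k$. If $x_n=0$, then $\chi_\tau(x)\ge a-\tau/2\ge a/2$.

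(ii) Let $n=2N+1$ and $x_0:=a=R/\sqrt n$. Define $\mathcal C_1$ by the equations $x_{k-1}=x_k$ with odd $k\le n$, and $\mathcal C_2$ by those with even $k$. At the $k$-th projection onto $\mathcal C_1$, choose $e_{2k-1}$ and $e_{2k}$ orthogonal to all queries so far. Choose the remaining vectors at the end, orthogonal to all queries and to the output. Every answer involves only vectors already chosen. At the output, the two squared distances add up to at least $\frac12\sum_k(x_{k-1}-x_k)^2\ge a^2/(2n)$. □

## 3. Main Results

### 3.1. Forward-Backward Oracles without Lipschitz Constants

The assumptions of this subsection are:

- $f_i$ is convex and $\nabla f_i$ is Lipschitz, with an unknown constant $L_i$;
- $g_i$ is proper, convex and lower semicontinuous;
- $f_i$, $\nabla f_i$, $g_i$ and $\operatorname{prox}_{\sigma g_i}$ can be evaluated;
- $\Theta\ne\emptyset$.

We first treat a system of smooth convex inequalities $h_j\le0$, $1\le j\le r$. All the functions share one running average, and each is queried on its own time grid.

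> **Algorithm 1.** Given $z^0$ and $n_1,\dots,n_r\in\mathbb N$, let $t_{j,k}=k^2/n_j^2$ for $0\le k\le n_j$. List all these numbers as $0=s_0<\dots<s_T=1$, and set $S^0=0$.
>
> **For** $l=0,\dots,T-1$ **do**
>
> 1. For each $j$ such that $s_l=t_{j,k}$ for some $k$, set
> $$y=\frac{S^l+(t_{j,k+1}-t_{j,k})z^l}{t_{j,k+1}},$$
> $$K_j=\{z:\ h_j(y)+\langle\nabla h_j(y),z-y\rangle\le0,\ \ \langle z-z^l,z^0-z^l\rangle\le0\}.$$
> Keep the other sets $K_j$ unchanged.
> 2. Set $z^{l+1}=\mathbb P_{K_1\cap\dots\cap K_r}z^0$ and $S^{l+1}=S^l+(s_{l+1}-s_l)z^{l+1}$.
>
> **Return** $x=S^T$.

The projection is onto $2r$ explicit half-spaces and uses no oracle.

**Proposition 1.** *Let each $h_j$ be convex with an $H_j$-Lipschitz gradient. Suppose that $h_j(z^*)\le0$ for all $j$, where $\|z^*-z^0\|\le R$. Then Algorithm 1 evaluates $(h_j,\nabla h_j)$ exactly $n_j$ times, and*

$$\|x-z^0\|\le R,\qquad h_j(x)\le\frac{2H_jR^2}{n_j^2}\quad\text{for all }j.$$

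**Proof.** By induction, $z^*$ belongs to every $K_j$. It satisfies the first inequality by convexity. It satisfies the second because $z^l$ is the projection of $z^0$ onto a closed convex set containing $z^*$. Hence $\|z^l-z^0\|\le R$ for all $l$, and the same holds for their average $x$. At least one set is renewed in each step, so (2) shows that $\|z^l-z^0\|$ is nondecreasing.

Fix $j$ and omit it from the notation. Define $l_k$ by $s_{l_k}=t_k$, and put

$$d_k=\|z^{l_k}-z^0\|^2,\qquad a_k=t_{k+1}-t_k,\qquad x_k=S^{l_k}/t_k\quad(x_0:=z^0).$$

Then $t_{k+1}x_{k+1}=t_kx_k+a_k\bar z_k$, where $\bar z_k$ is a convex combination of the $z^l$ with $l_k<l\le l_{k+1}$. These points lie in the set $K_j$ formed at step $l_k$. Let $y_k$ be the query point of that step, and let $\ell_k$ be the linearization of $h$ at $y_k$. By (2) and the monotonicity above,

$$\ell_k(\bar z_k)\le0,\qquad\|\bar z_k-z^{l_k}\|^2\le d_{k+1}-d_k.$$

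Also $x_{k+1}-y_k=(a_k/t_{k+1})(\bar z_k-z^{l_k})$ and $a_k^2/t_{k+1}\le4/n^2$. Therefore

$$
\begin{aligned}
t_{k+1}h(x_{k+1})&\le t_k\ell_k(x_k)+a_k\ell_k(\bar z_k)+\frac{Ht_{k+1}}2\|x_{k+1}-y_k\|^2\\
&\le t_kh(x_k)+\frac{2H}{n^2}(d_{k+1}-d_k).
\end{aligned}
$$

Sum over $k$, using $t_0=0$, $t_n=1$ and $d_n\le R^2$. □

Lemma 1 lets us replace each composite problem by two smooth inequalities.

> **Algorithm 2.** Given $z^0$, integers $N_i\ge4$ and arbitrary trial steps $\sigma_{i,0}>0$:
>
> 1. For each $i$, apply $N_i$ steps of (4) to $F_i$, starting with $\sigma_{i,0}$. Denote the results of Lemma 1 by $\sigma_i,c_i,\alpha_i,\beta_i$.
> 2. Define
> $$h_i(z)=f_i(z)+\beta_i(z)-c_i,\qquad \bar h_i(z)=\min_u\Big\{g_i(u)+\alpha_i(u)+\frac{\|u-z\|^2}{2\sigma_i}\Big\}-c_i.$$
> 3. Apply Algorithm 1 to these $2m$ functions, with budget $N_i$ for both $h_i$ and $\bar h_i$, to obtain $x$.
>
> **Return** $x$ and $u_i=\operatorname{prox}_{\sigma_ig_i}(x-\sigma_i\nabla\alpha_i)$ for $1\le i\le m$.

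**Theorem 1.** *Under the assumptions of this subsection, let $R=\operatorname{dist}(z^0,\Theta)$ and $\bar L_i=\max\{L_i,1/\sigma_{i,0}\}$. Algorithm 2 uses $2N_i$ gradients of $f_i$ and at most $2N_i+1+\lceil\log_2(\sigma_{i,0}\bar L_i)\rceil$ proximal evaluations of $g_i$. Its output satisfies $\|x-z^0\|\le R$ and, for every $i$,*

$$F_i(u_i)-\min F_i\le\frac{45\,\bar L_iR^2}{N_i^2},\qquad\|u_i-x\|\le\frac{5R}{N_i}.$$

*If $g_i=0$, then also $F_i(x)-\min F_i\le6\bar L_iR^2/N_i^2$.*

**Proof.** One query of $h_i$ needs one gradient of $f_i$, and one query of $\bar h_i$ needs one proximal evaluation of $g_i$. Together with Lemma 1, this gives the counts.

Let $z^*=\mathbb P_\Theta z^0$. Since $\alpha_i\le f_i$ and $\beta_i\le g_i$, both $h_i(z^*)$ and $\bar h_i(z^*)$ are at most $F_i(z^*)-c_i\le0$. Thus Proposition 1 applies, and $\|x-z^0\|\le R$.

Fix $i$ and omit it. Put $\eta=R^2/(\sigma N^2)$ and $d=\|u-x\|$. The point $u$ attains the minimum that defines $\bar h(x)$, so Proposition 1 gives

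$$h(x)\le\frac{2LR^2}{N^2},\qquad g(u)+\alpha(u)-c+\frac{d^2}{2\sigma}\le2\eta. \tag{6}$$

By (5) at $u$, we have $g(u)+\alpha(u)-c\ge-2(R+d)^2/(\sigma N^2)$. Hence $N^2d^2\le4R^2+4(R+d)^2$. Writing $D=Nd$ and using $N\ge4$, we obtain $3D^2-8RD-32R^2\le0$. Thus $D\le5R$.

Next let $\varphi=f-\alpha\ge0$. By (6) and by (5) at $x$,

$$\varphi(x)=h(x)+c-\alpha(x)-\beta(x)\le\frac{2LR^2}{N^2}+2\eta.$$

Then (3) gives $\varphi(u)\le29LR^2/N^2+4\eta$. Moreover, (5) at $z^*$ gives $c-\min F\le2\eta$. Consequently

$$F(u)-\min F=\varphi(u)+\big(g(u)+\alpha(u)-c\big)+(c-\min F)\le\frac{29LR^2}{N^2}+8\eta.$$

Since $\eta\le2\bar LR^2/N^2$, the value bound follows. If $g=0$, then $\beta=0$ and $F(x)-\min F\le h(x)+2\eta$, which gives the last assertion. □

By Lemma 3, no deterministic method in infinite dimension can improve either of the orders $N_i^{-2}$ and $N_i^{-1}$. Because the constants do not involve $m$, countable families can be treated too.

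**Corollary 1.** *Let a finite or countable family satisfy the assumptions of this subsection. Fix the trial steps, and fix $\omega_i>0$ with $\sum_i\omega_i\le1$. For large $n$, let $x^n$ and $u_i^n$ be the output of Algorithm 2 for the finitely many problems with $N_i:=\lfloor\omega_in\rfloor\ge4$. This run uses at most $2n$ gradients. For every $i$, we have $F_i(u_i^n)-\min F_i=O(n^{-2})$, and both $x^n$ and $u_i^n$ converge strongly to $z^*=\mathbb P_\Theta z^0$.*

**Proof.** Theorem 1 gives the rate, $\|u_i^n-x^n\|\to0$, and $\|x^n-z^0\|\le\|z^*-z^0\|$. By weak lower semicontinuity, every weak cluster point of $(x^n)$ lies in $\Theta$ and is no farther from $z^0$ than $z^*$ is. Hence $x^n\rightharpoonup z^*$. Since $\|x^n-z^0\|\le\|z^*-z^0\|$, the convergence is strong. □

### 3.2. Oracles of Arbitrary Orders

We now assume instead that:

- $f_i\in\mathcal F(q_i,M_i)$, with $q_i\ge1$ and $M_i$ known;
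- $g_i:\mathcal H\to\mathbb R$ is continuous, convex and explicitly known (possibly zero);
- a radius $R>0$ is given, and $\mathcal B=\{z:\|z-z^0\|\le R\}$;
- only calls to the oracles of the $f_i$ are counted, and explicit convex problems are solved exactly, with their multipliers.

Algorithm 1 does not extend directly. A Taylor model is accurate only locally, so a constraint built from it may exclude every solution. We therefore impose each model temporarily, as a penalty, and later exchange it for a valid affine cut. The exchange is designed so that a potential shared by all the problems never decreases. This is what prevents losses from accumulating.

Given numbers $c_i$ and integers $j_i\ge0$, put

$$h_i=F_i-c_i,\qquad Z=\{z:h_i(z)\le0\text{ for all }i\},\qquad I_j=\{i:j_i=j\},\qquad J=\max_ij_i,$$

$$\mu_j=2^{-j}R^2,\qquad\rho_j=\sqrt{6\mu_j},\qquad A(t)=\mathrm e^{1-1/t}\ \ (0<t\le1),\qquad A(0)=0.$$

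> **Algorithm 3.** The global variables are a function $\Phi$, a time $t$ and a point $x$. Initially $\Phi=\frac12\|\cdot-z^0\|^2$, $t=0$ and $x=z^0$. The symbols $w$ and $V$ always denote the minimizer and the minimum of the *current* $\Phi$.
>
> Run Level$(0)$. If afterwards $V>R^2/2$, report "infeasible". Otherwise return $x$.
>
> **Level$(J+1)$.** Put $t^+=t+2^{-J}$, and set
> $$x\leftarrow\frac{A(t)x+(A(t^+)-A(t))w}{A(t^+)},\qquad t\leftarrow t^+.$$
>
> **Level$(j)$, for $0\le j\le J$.**
>
> **Step 1.** Let $[a,b)$ be the dyadic interval of length $2^{-j}$ that contains $t$. Store $\hat x=x$, $\hat w=w$ and $\hat V=V$. Put
> $$\theta=1-A(a)/A(b),\qquad X(z)=(1-\theta)\hat x+\theta z.$$
> For each $i\in I_j$, call oracle $i$ at $\hat x$ and at $X(\hat w)$. Let $\phi_i$ be the model of Lemma 2 at $X(\hat w)$, and put
> $$\eta_i=2M_i\theta^{q_i-1}\rho_j^{q_i},\qquad\tilde\psi_i(z)=\frac{(\phi_i+g_i)(X(z))-c_i-(1-\theta)h_i(\hat x)}{\theta\eta_i}.$$
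> Let $\Psi=\max\{0,\max_{i\in I_j}(\tilde\psi_i-2)\}$, with $\Psi=0$ if $I_j=\emptyset$. Take the largest $\lambda\in[0,\mu_j]$ with $\min(\Phi+\lambda\Psi)\le\hat V+\mu_j$. Set $\Phi\leftarrow\Phi+\lambda\Psi$.
>
> **Step 2.** While $t<b$ and $V<\hat V+\mu_j$, run Level$(j+1)$.
>
> **Step 3.** For $i\in I_j$, choose $\pi_i\ge0$ and $\xi_i\in\partial\tilde\psi_i(w)$ such that
> $$\sum_i\pi_i\le\lambda,\qquad\lambda\Psi(w)=\sum_i\pi_i(\tilde\psi_i(w)-2),\qquad-\sum_i\pi_i\xi_i\in\partial(\Phi-\lambda\Psi)(w). \tag{7}$$
> Call each oracle $i\in I_j$ at $X(w)$, and put
> $$\delta_i=\frac{f_i'(X(w))-\nabla\phi_i(X(w))}{\eta_i},\qquad\delta=\sum_i\pi_i\delta_i,$$
> $$\ell(z)=\lambda\Psi(w)+\sum_i\pi_i\langle\xi_i+\delta_i,z-w\rangle+\tfrac12\|\delta\|^2.$$
> Set $\Phi\leftarrow\Phi-\lambda\Psi+\max\{0,\ell\}$.

The number $\lambda$ exists because $\lambda\mapsto\min(\Phi+\lambda\Psi)$ is continuous. Indeed, this function is concave on $[0,\infty)$ and lies between $\hat V$ and $\hat V+\lambda\Psi(\hat w)$. If $\lambda<\mu_j$, then $V=\hat V+\mu_j$ after Step 1. Hence **the loop in Step 2 is entered only if $\lambda=\mu_j$.**

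For the analysis, introduce the exact counterpart of $\tilde\psi_i$:

$$\psi_i(z)=\frac{h_i(X(z))-(1-\theta)h_i(\hat x)}{\theta\eta_i}.$$

This function is convex. Convexity of $h_i$ gives $\psi_i\le h_i/\eta_i$, so $\psi_i\le0$ on $Z$. Lemma 2 and the choice of $\eta_i$ give

$$\|z-\hat w\|\le\rho_j\ \Longrightarrow\ |\psi_i(z)-\tilde\psi_i(z)|\le1\ \text{ and }\ \frac{\|f_i'(X(z))-\nabla\phi_i(X(z))\|}{\eta_i}\le\frac1{\rho_j}. \tag{8}$$

Call a function *admissible* if it equals $\frac12\|\cdot-z^0\|^2$ plus a nonnegative continuous convex function.

**Lemma 4.** *Suppose that Level$(j)$ starts at a time $t<1$ in $2^{-J}\mathbb Z$, with an admissible $\Phi=\hat\Phi$ whose minimum is $\hat V$. Then the run is well defined and terminates, and the following hold.*

*(a) Throughout the run, including nested runs, $\Phi$ is admissible, $\Phi\ge\hat\Phi$, and $V$ is nondecreasing with $V\le\hat V+4\mu_j$.*

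*(b) At the end, $\Phi=\hat\Phi+P$, where $P\ge0$ is continuous and convex and vanishes on $Z$.*

*(c) If $j\le J$, then $t\le b$ throughout. At the end, $t=b$ or $V\ge\hat V+\mu_j$.*

*(d) If $j\le J$, then every point $w$ averaged into $x$ during the run satisfies $\psi_i(w)\le6$ for all $i\in I_j$.*

**Proof.** We use downward induction on $j$. Level$(J+1)$ does not change $\Phi$, so let $j\le J$.

*The loop.* If $j=J$, one nested run moves $t$ to $b$. If $j<J$, each nested run either raises $V$ by at least $\mu_j/2$ or moves $t$ to the next multiple of $2^{-j-1}$, and it never passes that multiple. So the loop ends, with $t\le b$.

Step 1 adds a nonnegative function to $\Phi$ and leaves $V\le\hat V+\mu_j$. Each nested run starts with $V<\hat V+\mu_j$ and raises $V$ by at most $4\mu_{j+1}=2\mu_j$. Thus, from the end of Step 1 to the start of Step 3, we have $V\le\hat V+3\mu_j$ and $\Phi\ge\hat\Phi+\lambda\Psi$. Since $\hat\Phi$ is $1$-strongly convex, during this whole period

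$$\tfrac12\|w-\hat w\|^2+\lambda\Psi(w)\le V-\hat V\le3\mu_j. \tag{9}$$

In particular, $\|w-\hat w\|\le\rho_j$, so (8) applies at $w$. If the loop is entered, then $\lambda=\mu_j$, and (9) gives $\Psi(w)\le3$. Hence $\tilde\psi_i(w)\le5$ and $\psi_i(w)\le6$. This proves (d).

*The multipliers.* At the start of Step 3, the function $\Phi-\lambda\Psi$ equals $\hat\Phi$ plus the functions $P$ of the nested runs. It is therefore admissible. The sum and maximum rules, applied to $0\in\partial\Phi(w)$, give multipliers that satisfy (7). Put $\pi=\sum_i\pi_i\le\mu_j$. By (8),

$$\tfrac12\|\delta\|^2\le\frac{\pi^2}{2\rho_j^2}\le\frac{\pi}{12}. \tag{10}$$

*The new cut is valid.* We can write $\xi_i=(\nabla\phi_i(X(w))+\zeta_i)/\eta_i$ with $\zeta_i\in\partial g_i(X(w))$. Hence $\xi_i+\delta_i\in\partial\psi_i(w)$. By (7), (8) and (10),

$$\ell(z)\le\sum_i\pi_i\big(\psi_i(w)-1+\langle\xi_i+\delta_i,z-w\rangle\big)+\frac\pi{12}\le\sum_i\pi_i\psi_i(z).$$

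So $\max\{0,\ell\}$ vanishes on $Z$, which proves (b).

*The exchange does not lower $V$.* Let $\Phi$, $w$ and $V$ refer to the start of Step 3, and let $\Phi^+$ be the new function. By (7) and strong convexity,

$$(\Phi-\lambda\Psi)(z)\ge V-\lambda\Psi(w)-\sum_i\pi_i\langle\xi_i,z-w\rangle+\tfrac12\|z-w\|^2.$$

Adding $\ell(z)$ gives

$$\Phi^+(z)\ge V+\tfrac12\|z-w+\delta\|^2\ge V.$$

On the other hand, $\ell(w)\ge0$, so $\Phi^+(w)=V+\frac12\|\delta\|^2\le\hat V+4\mu_j$. This proves (a). Part (c) now follows from the stopping rule of the loop. □

**Proposition 2.** *Under the assumptions of this subsection, let $n_i=2^{j_i}$ and $K(q)=6\mathrm e\cdot24^{q/2}\,\Gamma(2q-1)$. Algorithm 3 calls oracle $i$ at most $15n_i$ times. If it reports "infeasible", then $Z\cap\mathcal B=\emptyset$. Otherwise it returns $x\in\mathcal B$ with*

$$h_i(x)\le K(q_i)\,M_iR^{q_i}\,n_i^{\,1-3q_i/2}\qquad\text{for every }i.$$

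**Proof.** By Lemma 4(a), $V$ starts at $0$, never decreases, and stays at most $4R^2$. The runs of Level$(j)$ do not overlap. At most $4\cdot2^j$ of them raise $V$ by $\mu_j$ or more, and at most $2^j$ of them end with $t=b$. By (c), there are at most $5\cdot2^j$ runs. Each calls every oracle in $I_j$ three times.

By (b), the final $\Phi$ is at most $R^2/2$ on $Z\cap\mathcal B$. A report of infeasibility is therefore correct.

Otherwise $V\le R^2/2$ at all times, and (c) for Level$(0)$ shows that the final time is $1$. Since $\frac12\|w-z^0\|^2\le V$, all averaged points lie in $\mathcal B$. So does $x$.

Fix $i$ and omit it. Consider a run of Level$(j_i)$ that moves the time from $t'$ to $t''>t'$, and the average from $\hat x$ to $x''$. Then

$$x''=(1-\theta')\hat x+\theta'\bar w,\qquad\theta'=1-A(t')/A(t'')\le\theta,$$

where $\bar w$ is a convex combination of the points averaged during the run. By (d) and convexity, $\psi(\bar w)\le6$. This means that $h(X(\bar w))\le(1-\theta)h(\hat x)+6\theta\eta$. Since $x''=(1-\theta'/\theta)\hat x+(\theta'/\theta)X(\bar w)$, we obtain $h(x'')\le(1-\theta')h(\hat x)+6\theta'\eta$. Equivalently,

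$$A(t'')h(x'')\le A(t')h(\hat x)+6\eta\,\big(A(t'')-A(t')\big). \tag{11}$$

If $a>0$, then $a\ge b/2$ and $\theta\le1/a-1/b\le2/(nb^2)$. If $a=0$, then $\theta=1\le2n=2/(nb^2)$. For $0<s\le A(b)$ we have $1/b\le\ln(\mathrm e/s)$. Hence

$$\theta\le\frac2n\ln^2(\mathrm e/s)\qquad\text{for }s\in(A(t'),A(t'')].$$

These intervals partition $(0,1]$. Summing (11), and inserting the definition of $\eta$, gives

$$h(x)\le12M\Big(\frac{6R^2}{n}\Big)^{q/2}\Big(\frac2n\Big)^{q-1}\int_0^1\ln^{2q-2}(\mathrm e/s)\,ds.$$

The integral equals $\int_1^\infty v^{2q-2}\mathrm e^{1-v}\,dv\le\mathrm e\,\Gamma(2q-1)$, which completes the proof. □

It remains to find suitable levels $c_i$, since the optimal values are unknown.

**Theorem 2.** *Under the assumptions of this subsection, let $\varepsilon_1,\dots,\varepsilon_m>0$ and*

$$\Lambda_i=\big(M_iR^{q_i}/\varepsilon_i\big)^{2/(3q_i-2)}.$$

*There are positive constants $C(q)$ and $c(q)$, depending only on $q$, with the following properties.*

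*(i) A deterministic method calls oracle $i$ at most $C(q_i)(1+\Lambda_i)$ times, for every $i$. It either returns $x\in\mathcal B$ with*
$$F_i(x)\le\min_{\mathcal B}F_i+\varepsilon_i\qquad\text{for all }i,$$
*or correctly reports that no point minimizes all the $F_i$ over $\mathcal B$. In particular, if $\Theta\cap\mathcal B\ne\emptyset$, it returns $x$ with $F_i(x)-\min_{\mathcal H}F_i\le\varepsilon_i$ for all $i$.*

*(ii) If $\dim\mathcal H=\infty$, then every deterministic method with this last guarantee needs at least $c(q_i)\Lambda_i-1$ calls to oracle $i$ in the worst case. This holds even if $g_i$ and all the other objectives are zero.*

**Proof.** (i) Let $F_i^*=\min_{\mathcal B}F_i$. We first compute $c_i\in[F_i^*,F_i^*+\varepsilon_i/2]$ with oracle $i$ alone, by a gap reduction of the kind used in [5]. Omit $i$ and put $\kappa=3q/2-1$.

By Lemma 2, one call at $z^0$ places $F^*$ in the interval of length $4MR^q$ centered at $\min_{\mathcal B}(\phi_{z^0}+g)$. Suppose that the current interval has midpoint $c$ and length $\Delta>\varepsilon/2$. Apply Algorithm 3 to the single function $F-c$, with the least $n\in\{1,2,4,\dots\}$ such that $K(q)MR^qn^{-\kappa}\le\Delta/4$.

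By Proposition 2, the outcome shows that $F^*>c$ or that $F^*\le c+\Delta/4$. The next interval therefore has length at most $3\Delta/4$. Since $\Delta\le4MR^q$ and $K(q)\ge1$, this step costs at most

$$15n\le30\big(4K(q)MR^q/\Delta\big)^{1/\kappa}$$

calls. The lengths decrease geometrically and exceed $\varepsilon/2$, so the total is at most $\Lambda$ times a constant depending only on $q$. Let $c_i$ be the right endpoint of the last interval.

Now apply Algorithm 3 once to all the functions $F_i-c_i$. For each $i$, take the least $n_i=2^{j_i}$ for which the bound of Proposition 2 is at most $\varepsilon_i/2$. The cost for oracle $i$ is at most $1+\Lambda_i$ times a constant depending only on $q_i$. A returned point satisfies $F_i(x)\le F_i^*+\varepsilon_i$ for all $i$. Any common minimizer over $\mathcal B$ belongs to $Z\cap\mathcal B$, so a report of infeasibility shows that there is none.

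(ii) Set $g_i$ and the other objectives to zero, and apply Lemma 3(i). □

**Remark 1.** The two settings can be mixed when $\Theta\cap\mathcal B\neq\emptyset$. Suppose that $g_i$ is accessible only as in Section 3.1, and that $L_i>0$ is known. The two functions of Algorithm 2 belong to $\mathcal F(2,L_i)$ and $\mathcal F(2,1/\sigma_i)$, so they can be included in Algorithm 3. Taking $n_i\ge\sqrt{K(2)/2}\,N_i$ gives (6), and hence both estimates of Theorem 1 with the given radius $R$.

**Open Problem.** Does Theorem 2(i) remain true when the constants $M_i$ are unknown?

## 4. Applications

We record two consequences for imaging models. They are worst-case guarantees; no numerical experiments are reported.

### 4.1. Image Inpainting Problems

Let $b$ be an image observed on a set of pixels $\Omega$, and let $\mathcal C$ be the cone of nonnegative matrices. The pair of problems used in [3] is

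$$F_1(z)=\tfrac12\|\mathcal P_\Omega(z-b)\|_F^2+\tau\|z\|_*,\qquad F_2=\text{the indicator function of }\mathcal C.$$

As in the convergence theorem of [3], assume that $\Theta\ne\emptyset$. This is a restriction on the data: it says that $F_1$ has a nonnegative minimizer.

With trial steps equal to $1$, no backtracking occurs. Algorithm 2 uses $2N_1+1$ singular value decompositions and $2N_2+1$ truncations. Each auxiliary projection involves at most eight half-spaces. Theorem 1 gives

$$F_1(u_1)-\min_{\mathcal C}F_1\le\frac{45R^2}{N_1^2},\qquad\operatorname{dist}(u_1,\mathcal C)\le\frac{5R}{N_1}+\frac{5R}{N_2}.$$

With the budgets of Corollary 1, the outputs converge to the solution nearest to the initial image.

### 4.2. Image Restoration Problems

Suppose that an image in $\mathcal B$ is measured exactly by several linear devices $B_i$, with data $b_i$. Each device has its own loss, applied to $B_iz-b_i$. The true image minimizes all the losses below, so Theorem 2 gives these counts.

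| Loss | Oracle | $q_i$ | Calls to this oracle |
|---|---|---|---|
| $\ell_1$-norm | subgradient | 1 | $O(\varepsilon_i^{-2})$ |
| squared Euclidean norm | gradient | 2 | $O(\varepsilon_i^{-1/2})$ |
| sum of $\log\cosh$ terms | gradient and Hessian | 3 | $O(\varepsilon_i^{-2/7})$ |

Each implied constant depends only on $R$ and on that device. Adding devices, or tightening their tolerances, does not change the bound for the others. For noisy data, Proposition 2 gives the same counts for meeting the constraints $F_i\le c_i$ up to $\varepsilon_i$, where $c_i$ is any known bound on the loss of the true image.

## 5. Conclusions

For the classes considered here, finding a common minimizer has the same worst-case order of oracle complexity, problem by problem, as solving the problems separately with the same distance bound. For forward-backward oracles, this is achieved without Lipschitz constants, at nearby points whose distances from a shared point have the optimal order, and the outputs converge strongly. For oracles of arbitrary and unequal orders, it is achieved at a single point, given the smoothness constants and a radius. The second result concerns oracle calls only and does not bound the arithmetic cost of its auxiliary problems.
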